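# The least dimension of approximations of Lipschitz multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order approximation of a set-valued mapping is a set of linear operators used in place of a derivative. We ask how small this set can be if the point of the graph may be chosen. For every Lipschitz multifunction from $\mathbb R^n$ to $\mathbb R^m$ with nonempty closed values, we find a dense subset of the graph at whose points there is a compact approximation of finite $(m-1)$-dimensional measure. All its operators agree in one scalar component. For $n,m\ge2$ this is sharp: for a generic 1-Lipschitz compact-valued multifunction, every compact approximation at every point has positive $(m-1)$-dimensional measure.

**Keywords:** First-order approximations, Lipschitz multifunctions, Hausdorff dimension, scalarization, variational principles, Baire category

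**Mathematics Subject Classification:** 49J53, 49J52, 26E25, 28A78, 54E52

## 1. Introduction

Sets of linear operators have long served as substitutes for derivatives in nonsmooth optimization. Among the least demanding are the approximations of [1, 8], which were applied to vector problems in [9] and carried over to set-valued mappings in [10]. Khanh and Tung [11] developed their calculus and derived multiplier rules in which an operator is picked from the approximation for each direction. Such rules say more when the approximation is smaller, so it is natural to ask how small it can be.

For a single-valued Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^m$, one operator suffices almost everywhere, by Rademacher's theorem. For multifunctions, Lipschitz selections give the same conclusion on a dense subset of the graph if the values are convex and compact [2, Chapter 9], or if $n=1$ [7]. The set-valued Rademacher theorems in [5] and [6] concern special convex-valued mappings and $Q$-valued functions, respectively. For arbitrary closed values, the only bound we know of is the obvious one, dimension $m$.

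We show that for $n\ge 2$ the answer is $m-1$. Every Lipschitz multifunction with nonempty closed values has a compact $(m-1)$-dimensional approximation at each point of a dense subset of its graph (Theorem 4.5). If $n,m\ge2$, a generic 1-Lipschitz compact-valued multifunction has no compact approximation of zero $(m-1)$-dimensional measure at any point (Theorem 3.2).

The lower bound uses sawtooth perturbations familiar from convex integration (see [12]). The upper bound borrows from Preiss [13] the idea of repeated almost maximization over shrinking classes, with quadratic perturbations as in [4]. Since a Lipschitz selection need not exist, we maximize over lower estimates for arcs in the graph instead of directional derivatives.

Notation is fixed below. Section 2 contains elementary facts and a reduction to finitely many smooth sheets. Section 3 gives the lower bound and Section 4 the upper bound.

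Euclidean norms are written $|\cdot|$, operator norms $\|\cdot\|$, and open balls $B(x,r)$. The Hausdorff measure $\mathcal H^s$ is defined by sums of $s$-th powers of diameters. All multifunctions $F:\mathbb R^n\to2^{\mathbb R^m}$ have nonempty closed values, and $\mathrm{gr}F$ is the graph. $F$ is $L$-Lipschitz if
$$\mathrm{dist}(y,F(x'))\le L|x-x'|\quad\text{for all }(x,y)\in\mathrm{gr}F,\ x'\in\mathbb R^n .$$
Let $\mathcal L$ be the space of 1-Lipschitz compact-valued multifunctions, with uniform Hausdorff convergence on bounded sets. It is completely metrizable. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal L$.

## 2. Approximations of Lipschitz multifunctions

**Definition 2.1.** [10, 11] A set $A\subseteq L(\mathbb R^n,\mathbb R^m)$ is an *approximation* of $F$ at $(x_0,y_0)\in\mathrm{gr}F$ if
$$\inf\{|y-y_0-P(x-x_0)|:\ y\in F(x),\ P\in A\}=o(|x-x_0|)\quad\text{as }x\to x_0.$$

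**Remark 2.2.** (i) A countable dense subset of an approximation is again an approximation. We therefore measure the size of compact ones.

(ii) If $F$ is $L$-Lipschitz, the operators $h\mapsto h_iv$, with $i\le n$ and $|v|\le L\sqrt n$, form a compact approximation of dimension at most $m$ at every point.

(iii) Let $F$ be 1-Lipschitz, $(x,y)\in\mathrm{gr}F$ and $|u|=1$. Then there is a 1-Lipschitz curve $y(t)\in F(x+tu)$, $t\in[0,1]$, with $y(0)=y$. This known fact (see [3, 7]) follows by taking successive nearest points along fine partitions and applying the Arzelà–Ascoli theorem. In particular, for $n=1$ one operator suffices on a dense subset of the graph.

At a prescribed point, dimension $m$ may be needed.

**Example 2.3.** Let $c$ be a 1-Lipschitz curve in the closed unit ball of $\mathbb R^m$ which clusters at every point of the ball as $t\to+\infty$. Put $F(x)=\{|x|\,c(-\ln|x|)\}$ and $F(0)=\{0\}$. Then $F$ is 2-Lipschitz. For every compact approximation $A$ at $(0,0)$ and every unit vector $u$, the set $A(u)$ contains the ball.

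The next proposition replaces a multifunction by finitely many sheets which are tangent wherever they meet.

**Proposition 2.4.** *Let $m\ge2$, let $F_0\in\mathcal L$ be $L$-Lipschitz with $L<1$, let $D$ be a closed ball and let $\rho>0$. There are $L'<1$ and finitely many open sets $\Omega_j\subseteq\mathbb R^n$ and $C^1$ mappings $f_j:\mathbb R^n\to\mathbb R^m$ such that*

(i) *$f_j'(x)$ always has rank at most one and norm at most $L'$;*

(ii) *$f_i(x)=f_j(x)$ implies $f_i'(x)=f_j'(x)$;*

(iii) *for $x\in D$, the sets $\{f_j(x):x\in\Omega_j\}$ and $\{f_j(x):x\in\mathrm{cl}\,\Omega_j\}$ are equal, nonempty, and within Hausdorff distance $3\rho$ of $F_0(x)$.*

*Proof.* Choose $R\in(\rho,2\rho)$ and $\eta>0$ with $\rho+2\eta<R$ and $LR+\eta<\rho$. Let $Y_0$ be a finite $\eta$-net of $F_0(D)$. For each $y\in Y_0$, take the constant mapping $y$ together with the open set
$$\Omega_y=\{x:\mathrm{dist}(y,F_0(x))<\rho\}.$$

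Cover $D\cap\partial\Omega_y$ by finitely many balls $B(a,\eta)$ centered in this set. For each such pair $(y,a)$ choose $y'\in Y_0$ within $\eta$ of a point of $F_0(a)$ nearest to $y$. Then
$$0<|y-y'|<R-\eta,\qquad \mathrm{cl}B(a,R)\subseteq\Omega_{y'} .$$
Join $y$ to $y'$ by a circular arc of length less than $R-\eta$, using different circles for different pairs. Let $Y_1$ be the finite set consisting of $Y_0$ and all points common to two arcs. Parametrize each arc by a $C^1$ mapping $c$ with $\max|c'|<1$, $c=y$ on $[0,\eta]$, $c=y'$ on $[R,\infty)$, and $c'(t)=0$ whenever $c(t)\in Y_1$. Add the mapping $x\mapsto c(|x-a|)$ with the open set $B(a,R)$.

Assertion (i) is clear. Two different mappings can agree only at a value in $Y_1$, where both derivatives vanish. This gives (ii).

If $x\in D\cap\partial\Omega_y$, then $x$ lies in some $B(a,\eta)$, where an added mapping equals $y$. On $\partial B(a,R)\subseteq\Omega_{y'}$ the added mapping equals $y'$. So the two sets in (iii) are equal. Their points are within $\rho+R$ of $F_0(x)$, and they contain every point of $Y_0$ within $\eta$ of $F_0(x)$. □

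## 3. A necessary size for approximations

In this section $n,m\ge2$. Put $N=9^{n+m}$ and $c_0=(16N)^{1-m}/(2\cdot3^N)$. For unit vectors $u_1,u_2$ put $s(u_1,u_2)=\frac12(1-|\langle u_1,u_2\rangle|)$.

**Proposition 3.1.** *Let $s=s(u_1,u_2)>0$ and $k\ge1$. Let $K\subseteq\mathbb R^m$ be a finite union of closed balls whose radii $r_l>0$ satisfy $\sum r_l^{m-1}<c_0s^{m-1}$. Let $\mathcal N$ consist of those $F\in\mathcal L$ for which some $(x,y)\in\mathrm{gr}F$ with $|x|\le k$ satisfies*
$$F(x+tu_i)\cap(y+tK)\ne\emptyset\quad\text{for }i=1,2\text{ and all }t\in(0,1/k). \tag{3.1}$$
*Then $\mathcal N$ is closed and nowhere dense.*

*Proof.* Closedness follows from compactness. Multifunctions with Lipschitz constant below 1 are dense in $\mathcal L$. Apply Proposition 2.4 to such an $F_0$, with $\rho$ small and $D$ a large ball about the origin of radius greater than $k$. On the compact set
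$$\Gamma=\bigcup_j\{(x,f_j(x)):x\in D\},$$
the formula $M(x,f_j(x))=f_j'(x)$ defines a continuous field of matrices of rank at most one.

If $M^TE=0$ and $ME^T=0$, then $\|M+E\|=\max\{\|M\|,\|E\|\}$. By compactness there are $\tau>0$ and $L''<1$ such that
$$\|M\|\le L',\quad \|E\|\le\tfrac12,\quad \|M^TE\|\le\tau,\quad \|ME^T\|\le\tau\quad\Longrightarrow\quad\|M+E\|\le L''. \tag{3.2}$$
Define on $\Gamma$ the continuous field $P=I-M^TM/\max\{\|M\|^2,\tau^2\}$. It satisfies $\|MP\|\le\tau$. At each point, $I-\theta\theta^T\le P\le I$ for some unit vector $\theta$, and hence
$$\max_{i=1,2}\langle Pu_i,u_i\rangle\ge s. \tag{3.3}$$

Let $r_0=\min r_l$. Choose $h>0$ so that, between points of $\Gamma$ at distance at most $2h$, $M$ varies by at most $\min\{\tau,r_0/2\}$ and $P$ by at most $s/2$. Let $z_1,z_2,\dots$ be a maximal $h$-separated subset of $\Gamma$. It is finite, and a ball of radius $4h$ contains at most $N$ of its points. Put $a_q=P(z_q)(u_1\pm u_2)$, using the sign of $\langle P(z_q)u_1,u_2\rangle$. Then
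$$|a_q|\le2,\qquad|M(z_q)a_q|\le2\tau,\qquad|\langle a_q,u_i\rangle|\ge\langle P(z_q)u_i,u_i\rangle\quad(i=1,2). \tag{3.4}$$

Let $K^+$ be obtained from $K$ by doubling the radii. We choose successively vectors $v_q$, orthogonal to the range of $M(z_q)$ and with $|v_q|\le1/(4N)$, such that
$$M(z_q)u_i+\sum_{q'\le q,\ |z_{q'}-z_q|<4h}\epsilon_{q'}\langle a_{q'},u_i\rangle v_{q'}\notin K^+ \tag{3.5}$$
whenever $|\langle a_q,u_i\rangle|\ge s/2$, all $\epsilon_{q'}\in\{0,\pm1\}$, and $\epsilon_q\ne0$. There are at most $2\cdot3^N$ conditions on $v_q$, and each excludes balls of radii at most $4r_l/s$. By the choice of $c_0$, these balls cannot cover an $(m-1)$-dimensional disc of radius $1/(4N)$. So the choice is possible.

Take smooth functions $\chi_q$ with values in $[0,1]$, supported in $B(z_q,2h)$ and equal to 1 on $B(z_q,h)$. For small $\delta>0$ put
$$\Psi(x,y)=\sum_q\min\{\mathrm{dist}(\langle a_q,x\rangle,\delta\mathbb Z),\ \delta\chi_q(x,y)\}\,v_q,\qquad g_j(x)=f_j(x)+\Psi(x,f_j(x)).$$
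The mapping $y\mapsto y+\Psi(x,y)$ is injective, since $\Psi$ is $O(\delta)$-Lipschitz in $y$. For $z=(x,f_j(x))\in\Gamma$ and $|u|=1$, the one-sided directional derivative of $g_j$ is
$$g_j'(x;u)=M(z)u+\sum_{|z-z_q|<2h}\epsilon_q\langle a_q,u\rangle v_q+O(\delta),\qquad\epsilon_q\in\{0,\pm1\}, \tag{3.6}$$
with a uniform remainder. Here $\epsilon_q\neq0$ if $\chi_q(z)=1$, which holds for at least one $q$.

By (3.4), the matrix $E=\sum\epsilon_qv_qa_q^T$ satisfies the hypotheses of (3.2) with $M=M(z)$. Thus $g_j$ is 1-Lipschitz on $D$ for small $\delta$. Next choose $i=i(z)$ attaining the maximum in (3.3). By (3.4), we may apply (3.5) to the last nonzero $\epsilon_q$ in (3.6). For small $\delta$ this yields
$$g_j'(x;u_{i(z)})\notin K. \tag{3.7}$$

For $x\in D$ define
$$F(x)=\{g_j(x):x\in\Omega_j\}=\{g_j(x):x\in\mathrm{cl}\,\Omega_j\}.$$
Let $y\in F(x)$, $x'\in D$ and $x_t=x+t(x'-x)$. By the second description of $F$, there is a largest $t\in[0,1]$ with $\mathrm{dist}(y,F(x_t))\le t|x'-x|$. By the first description, this $t$ equals 1. So $F$ is 1-Lipschitz. Composing it with the projection onto $D$, we get an element of $\mathcal L$ which is within $3\rho+\delta$ of $F_0$ on $D$.

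Finally, let $(x,y)\in\mathrm{gr}F$ with $|x|\le k$. By injectivity, all $j$ with $g_j(x)=y$ give the same point $z$. For them, (3.7) shows that $g_j(x+tu_{i(z)})\notin y+tK$ for small $t>0$. The other sheets stay away from $y$. Hence $F\notin\mathcal N$. □

**Theorem 3.2.** (Lower Bound). *Let $n,m\ge2$. For a generic $F\in\mathcal L$, every compact approximation $A$ at every point of $\mathrm{gr}F$ satisfies*
$$\mathcal H^{m-1}(A)\ge2^{-m}c_0 .$$
*Moreover, $\mathcal H^{m-1}(A(u))>0$ for all $u$ outside one line through the origin.*

*Proof.* Fix a countable dense set of unit vectors. By Baire's theorem, a generic $F$ avoids all the sets $\mathcal N$ built from these vectors, integers $k$, and balls with rational centers and radii. We claim that then
$$\mathcal H^{m-1}(A(u_1)\cup A(u_2))\ge c_0\,s(u_1,u_2)^{m-1} \tag{3.8}$$
for all unit vectors $u_1,u_2$.

Otherwise $A(u_1)\cup A(u_2)$ lies in the interior of a finite union $K$ of rational balls with $\sum r_l^{m-1}<c_0s^{m-1}$. This remains true after a small move of $u_1,u_2$ into the countable set. Definition 2.1 then gives (3.1) for large $k$, a contradiction.

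The second assertion follows at once from (3.8). For the first, take $u_1\perp u_2$ and note that $P\mapsto Pu_i$ is 1-Lipschitz. □

## 4. A sufficient size for approximations

Here $n,m\ge1$, $Z=\mathbb R^n\times\mathbb R^m$, and $F$ is 1-Lipschitz unless stated otherwise. An *arc* is a 2-Lipschitz mapping $\gamma:[0,T]\to\mathrm{gr}F$, and $|\gamma|=T\ge0$ is its duration. We write $\gamma^s$ for the restriction to $[0,s]$ and $\gamma*\tilde\gamma$ for concatenation.

**Definition 4.1.** A pair $(\xi,\lambda)\in Z\times\mathbb R$ is a *barrier* at $z\in\mathrm{gr}F$ if, uniformly over arcs starting at $z$,
$$\int_0^T\big(|\dot\gamma|^2+\langle\xi,\dot\gamma\rangle-\lambda\big)dt\ge-o(T)\quad\text{as }T\to0^+ .$$

Fix $R\ge1$. The letter $C$ will denote constants depending only on $R$. Given $\lambda\in\mathbb R$, vectors $\xi,\zeta\in Z$ of norm at most $R$, and an arc $\gamma$, put
$$f=\dot\gamma-\zeta,\qquad\nu=\xi+2\zeta,\qquad\mu=|\zeta|^2+\langle\xi,\zeta\rangle-\lambda,$$
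$$\Pi_e(\gamma)=\max_{0\le s\le T}\int_s^T(|f|^2-e)\,dt,\qquad\Pi(\gamma)=\int_0^1\Pi_e(\gamma)\,de,$$
$$J(\gamma)=\int_0^T\big(\langle\nu,f\rangle+|f|^2\big)dt+\Pi(\gamma).$$
The term $\Pi$ penalizes recent deviations of the velocity from $\zeta$. It is subadditive under concatenation, and $0\le\Pi\le\int|f|^2$. Note also that
$$|\dot\gamma|^2+\langle\xi,\dot\gamma\rangle-\lambda=\mu+\langle\nu,f\rangle+|f|^2. \tag{4.1}$$

The following proposition produces a barrier at the end of an arc. Its errors at all scales are controlled by a number $g$, which also appears as a gain in $\lambda$.

**Proposition 4.2.** *Let $z\in\mathrm{gr}F$, $r>0$ and $0<\beta\le1$. Let $\ell_0$ be a right-continuous step function with $|\ell_0|\le\beta$. Let $\ell:Z\to\mathbb R$ be convex and $C^1$, with $|\ell|,|\nabla\ell|\le\beta$ on $B(0,R+2)$. On the arcs from $z$ of duration at most $r$, consider*
$$I(\gamma)=J(\gamma)+\int_0^T\big(\mu+\ell_0(t)+\ell(f)\big)dt .$$
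*Let $Q\subseteq[0,r]$ be closed, with $r\in Q$, and assume that no minimizer of $I$ has duration in $Q$.*

*Then there are an arc $\gamma$ from $z$ of duration $T\in[0,r]\setminus Q$, a number $g\in[0,1]$, and a barrier $(\xi',\lambda')$ at $\gamma(T)$ with the following properties. Here $\omega=C_0(g^{1/4}+\beta)$, and $C_0\ge1$ depends only on $R$.*

(i) *$|\xi'-\xi|\le\omega$, and $\mu\le\omega$ if $T>0$.*

(ii) *For $s\in[0,T]$ and every arc $\tilde\gamma$ from $\gamma(s)$ with $|\tilde\gamma|\le r-s$,*
$$\int_s^T|f|^2dt\le\omega^2(T-s),\qquad J(\tilde\gamma)\ge-(\omega+|\mu|)(T-s+|\tilde\gamma|).$$

(iii) *For all $\psi\in Z$,*
$$\lambda'-\lambda-\langle\xi'-\xi,\zeta+\psi\rangle\ge g-\ell_0(T)-\ell(\psi)-|\psi|^2 .$$

*Proof.* Put $\Phi(\psi)=\langle\nu,\psi\rangle+|\psi|^2+\ell(\psi)$. For $\delta>0$, let $w$ solve $\delta\dot w=f-w$ with $w(0)=0$, so that $|w|\le R+2$. Define
$$\begin{aligned}I_\delta(\gamma)&=\int_0^T\big(\mu+\ell_0+\Phi(w)+\langle\nabla\Phi(w),f-w\rangle\big)dt+\Pi(\gamma)\\&=\int_0^T\big(\mu+\ell_0+\Phi(w)\big)dt+\delta\big(\Phi(w(T))-\Phi(0)\big)+\Pi(\gamma).\end{aligned}$$
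By convexity, the first integrand is at most $\mu+\ell_0+\Phi(f)$. Hence $I_\delta\le I$.

The arcs considered form a compact set for uniform convergence together with convergence of durations. The functionals $\Pi$ and $I_\delta$ are lower semicontinuous on it, so $I_\delta$ has a minimizer $\gamma_\delta$. Along a sequence $\delta\to0$ these converge to an arc $\gamma_*$. Since $\int_0^tw=\int_0^tf-\delta w(t)$, the corresponding functions $w$ converge weakly to $\dot\gamma_*-\zeta$. Therefore
$$I(\gamma_*)\le\liminf I_\delta(\gamma_\delta)\le\inf I,$$
and $|\gamma_*|\notin Q$. Fix $\delta$ with $T=|\gamma_\delta|\notin Q$, and let $\gamma=\gamma_\delta$. Put
$$e_*=\sup_{0\le s<T}\frac1{T-s}\int_s^T|f|^2dt,\qquad g=\tfrac12\min\{e_*,1\}^2,$$
with $e_*=0$ if $T=0$. Since $e_*\le(R+2)^2$, we have $\sqrt{e_*}\le Cg^{1/4}$.

Let $\tilde\gamma$ be an arc from $\gamma(T)$ of small duration $t$, and put $\tilde f=\dot{\tilde\gamma}-\zeta$. Then
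$$\Pi_e(\gamma*\tilde\gamma)\le\Pi_e(\gamma)+\int_0^t|\tilde f|^2-\min\{\Pi_e(\gamma),et\}.$$
As $\Pi_e(\gamma)>0$ exactly for $e<e_*$, the last minimum has integral $gt+o(t)$ over $e\in[0,1]$. Thus the inequality $I_\delta(\gamma*\tilde\gamma)\ge I_\delta(\gamma)$ shows that we obtain a barrier by defining $(\xi',\lambda')$ through the identity in $\psi$
$$|\zeta+\psi|^2+\langle\xi',\zeta+\psi\rangle-\lambda'=\mu+\ell_0(T)-g+\Phi(w_T)+\langle\nabla\Phi(w_T),\psi-w_T\rangle+|\psi|^2,$$
where $w_T=w(T)$. Convexity of $\Phi$ and (4.1) give (iii). Also $\xi'-\xi=2w_T+\nabla\ell(w_T)$.

Next we estimate $w$. We have
$$w(s)=\int_0^\infty\delta^{-2}\exp(-\tau/\delta)\Big(\int_{\max\{s-\tau,0\}}^sf\Big)d\tau ,$$
and the inner integral has norm at most $\sqrt{e_*}\,(T-s+\tau)$. So $|w(s)|\le\sqrt{e_*}\,(1+(T-s)/\delta)$. For $s=T$ this proves the first part of (i). Solving the equation for $w$ from time $s$, we also get
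$$\int_s^T|w|\le\min\{\delta,T-s\}\,|w(s)|+\int_s^T|f|\le3\sqrt{e_*}\,(T-s).$$

Furthermore, $\Pi_e(\gamma^s)\le\Pi_e(\gamma)+e(T-s)$ for all $e$, and $\Pi_e(\gamma^s)\le e_*(T-s)$ for $e\ge e_*$. Hence $\Pi(\gamma^s)\le\Pi(\gamma)+e_*(T-s)$. For $C_0$ large, these estimates give
$$I_\delta(\gamma)-I_\delta(\gamma^s)\ge(\mu-\omega)(T-s). \tag{4.2}$$
Taking $s=0$ and using minimality completes (i). For $\tilde\gamma$ as in (ii),
$$I_\delta(\gamma)\le I_\delta(\gamma^s*\tilde\gamma)\le I_\delta(\gamma^s)+J(\tilde\gamma)+(\mu+2\beta)|\tilde\gamma| .$$
Together with (4.2) and the bound on $e_*$, this proves (ii). □

**Definition 4.3.** Let $T_0\le T=|\gamma|$ and $r>0$. The *error* $E(\gamma;\xi,\zeta,T_0,r)$ is the least $\sigma\ge0$ such that
$$\int_s^T|f|^2dt\le\sigma(T-s),\qquad J(\tilde\gamma)\ge-\sigma(T-s+|\tilde\gamma|) \tag{4.3}$$
for all $s\in[T_0,T]$ and all arcs $\tilde\gamma$ from $\gamma(s)$ with $|\tilde\gamma|\le r$.

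**Remark 4.4.** (i) If $(\xi,\zeta)$ is moved by a distance $d$, each inequality (4.3) remains true with $\sigma+Cd$ in place of $\sigma$.

(ii) Suppose that $\gamma$ and $\gamma'$ agree on $[0,s_0]$, where $s_0\ge T_0$, and that both durations lie in $[s_0,s_0+2\rho]$. If $\gamma$ has error $\sigma\le1$, then $\gamma'$ satisfies all the inequalities (4.3) with this $\sigma$, up to an additive term $C\rho$. Only the second inequality with $s>s_0$ needs comment. In that case, prefix $\gamma'|_{[s_0,s]}$ to $\tilde\gamma$ and cut the result back to duration $|\tilde\gamma|$. This changes $J$ by at most $C\rho$.

**Theorem 4.5.** (Upper Bound). *Let $F:\mathbb R^n\to2^{\mathbb R^m}$ be Lipschitz with nonempty closed values, and let $S$ be the unit sphere of $\mathbb R^m$. For all $((x_0,y_0),\varphi)$ in a dense subset of $\mathrm{gr}F\times S$, there are $x^*\in\mathbb R^n$ and $c>0$ such that*
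$$A=\{\,h\mapsto\langle x^*,h\rangle\varphi+h_iv\ :\ 1\le i\le n,\ v\perp\varphi,\ |v|\le c\,\}$$
*is an approximation of $F$ at $(x_0,y_0)$. In particular, $A$ is compact, $\mathcal H^{m-1}(A)<\infty$, and $\langle\varphi,P(u)\rangle=\langle x^*,u\rangle$ for all $P\in A$ and $u\in\mathbb R^n$.*

*Proof.* After rescaling $x$, we may assume that $F$ is 1-Lipschitz. Fix $z_*\in\mathrm{gr}F$, $\rho_0>0$, and $b^*\in\mathbb R^m$ with $|b^*|>19$. We shall find $(x_0,y_0)$ within $2\rho_0$ of $z_*$, with $\varphi$ the direction of a vector within 19 of $b^*$. Since $|b^*|$ may be arbitrarily large, this gives density.

*Step 1. The function to be maximized.* Write $\xi=(a,b)$. Choose $R\ge|b^*|$ such that
$$2+|b|-\tfrac12|a|-\tfrac1{10}|b-b^*|^2\ge-2|b^*|-1\quad\Longrightarrow\quad|\xi|\le R. \tag{4.4}$$
Put $p=1/(2R+4C_0)<1/40$ and
$$H_0(\xi)=p|a|^2-\tfrac1{10}|b-b^*|^2,\qquad V_0(\xi,\lambda)=\lambda+H_0(\xi).$$
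Let $\mathcal D_0$ consist of the triples $(\gamma,\xi,\lambda)$ such that $\gamma$ starts at $z_*$, $|\gamma|<\rho_0$, $|a|\le1/(2p)$, and $(\xi,\lambda)$ is a barrier at the end of $\gamma$.

Let $\gamma_0$ be the arc of duration $T_0=0$ at $z_*$. Then $(\gamma_0,(0,b^*),-2|b^*|)\in\mathcal D_0$. By Remark 2.2(iii), every barrier satisfies $\lambda\le2+|b|-|a|$. Hence, on $\mathcal D_0$, the function $V_0$ is at most the leftmost expression in (4.4). So $S_0=\sup_{\mathcal D_0}V_0$ is finite, and $|\xi|\le R$ for every triple with $V_0\ge S_0-1$.

*Step 2. Shrinking classes.* Let $\sigma_j=2^{-j}$ and $\varepsilon_j=\varepsilon\sigma_j^6$, where $\varepsilon\in(0,1)$ is sufficiently small in terms of $R$. In Step 3 we construct triples $(\gamma_k,\xi_k,\lambda_k)$, numbers $r_k>0$, and thresholds $\sigma_{j,k}\in(\sigma_j,2\sigma_j]$, $1\le j\le k$, strictly decreasing in $k$. They determine
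$$H_k(\xi)=H_0(\xi)-\frac p2\sum_{j=1}^k\sigma_j|\xi-\xi_j|^2,\qquad V_k(\xi,\lambda)=\lambda+H_k(\xi),$$
$$T_k=|\gamma_k|,\qquad\zeta_k=-\nabla H_k(\xi_k),\qquad E_k(\gamma)=E(\gamma;\xi_k,\zeta_k,T_k,r_k),$$
$$\mathcal D_k=\{(\gamma,\xi,\lambda)\in\mathcal D_0:\ \gamma\text{ extends }\gamma_k,\ E_j(\gamma)<\sigma_{j,k}\text{ for }1\le j\le k\},$$
and $S_k=\sup_{\mathcal D_k}V_k$. Let $\mu_k$ be the number $\mu$ of $(\xi_k,\zeta_k,\lambda_k)$. For $k\ge1$ we shall have
$$(\gamma_k,\xi_k,\lambda_k)\in\mathcal D_k\subseteq\mathcal D_{k-1},\quad T_k>T_{k-1},\quad V_k(\xi_k,\lambda_k)\ge S_{k-1}-\varepsilon_k,\quad|\mu_k|\le\sigma_k. \tag{4.5}$$
Consequently $S_{k-1}-\varepsilon_k\le S_k\le S_{k-1}$ and $|\xi_k|\le R$.

Assume these data are available up to $k$, where $k=\infty$ is allowed. Call $(\xi,\lambda)$ *almost maximal* if $|\xi|\le R$ and, for all finite $j\le k$,
$$S_j-2\varepsilon_{j+1}\le V_k(\xi,\lambda)\le V_j(\xi,\lambda)\le S_j .$$
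For such a pair put $\zeta=-\nabla H_k(\xi)$; then $|\zeta|\le R$. We record three facts.

(a) For $1\le j\le k$, we have $\frac p2\sum_{i=j}^k\sigma_i|\xi-\xi_i|^2=V_{j-1}-V_k\le2\varepsilon_j$. By the Cauchy–Schwarz inequality,
$$|\xi-\xi_j|+|\zeta-\zeta_j|\le C\sqrt\varepsilon\,\sigma_j . \tag{4.6}$$

(b) If Proposition 4.2 is applied to $(\xi,\zeta,\lambda)$, then for every $h\in\mathbb R^n$,
$$V_k(\xi',\lambda')-V_k(\xi,\lambda)\ge g-\ell_0(T)-\frac{|h|^2}p-\sup_{v\in\mathbb R^m}\big(\ell(h,v)-|v|^2\big). \tag{4.7}$$
Indeed, with $\xi'-\xi=(\Delta a,\Delta b)$, the left side equals
$$\lambda'-\lambda-\langle\xi'-\xi,\zeta\rangle+p'|\Delta a|^2-q'|\Delta b|^2,\qquad p'\ge p/2,\quad q'\le1/8.$$
Apply Proposition 4.2(iii) with $\psi=(h,\Delta b/4)$, and use $\langle\Delta a,h\rangle+p'|\Delta a|^2\ge-|h|^2/(2p)$.

(c) Let $l\le k$ be finite. Let $\gamma'$ extend $\gamma_l$, with $|\gamma'|<\rho_0$, and let $(\xi',\lambda')$ be a barrier at its end with $|\xi'-\xi|\le2C_0$. Suppose that, for some $g\ge0$,
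$$\begin{gathered}V_k(\xi',\lambda')\ge V_k(\xi,\lambda)+g-\varepsilon_{l+1},\\ E_j(\gamma')<\max\{\sigma_{j,l},\ Cg^{1/4}+\sigma_j/2\}\quad(1\le j\le l).\end{gathered} \tag{4.8}$$
Then $(\gamma',\xi',\lambda')\in\mathcal D_l$. Indeed, the triple is in $\mathcal D_0$ by the choice of $p$. If it is in $\mathcal D_{j-1}$ for some $j\le l$, then
$$S_{j-1}\ge V_k(\xi',\lambda')\ge S_{j-1}-2\varepsilon_j+g-\varepsilon_{l+1}.$$
So $g\le3\varepsilon_j$. As $\varepsilon$ is small, $Cg^{1/4}\le\sigma_i/2$ for all $i\le j$, and the triple is in $\mathcal D_j$.

*Step 3. The inductive construction.* Suppose the data are available up to a finite $k\ge0$. Take $\kappa>0$ small, and $(\bar\gamma,\xi,\lambda)\in\mathcal D_k$ with $V_k(\xi,\lambda)>S_k-\kappa$. The pair $(\xi,\lambda)$ is almost maximal. By (4.1), there is $r>0$ such that
$$J(\gamma)+\mu|\gamma|\ge-\kappa|\gamma|/2 \tag{4.9}$$
for all arcs from the end of $\bar\gamma$ with $|\gamma|\le r$.

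For small $\rho<r/4$, take $\ell=0$, and let $\ell_0=-\kappa$ on $[0,\rho)$ and $\ell_0=3\kappa$ afterwards. Then $I>0$ for durations in $Q=[2\rho,r]$, while $I=0$ for duration 0. So Proposition 4.2 applies with $\beta=3\kappa$. Let $\gamma$, of duration $T$, be the arc it provides, and put $\gamma'=\bar\gamma*\gamma$.

If $T=0$, then $(\bar\gamma,\xi',\lambda')\in\mathcal D_k$, and (4.7) with $h=0$ gives $V_k(\xi',\lambda')>S_k$. This is impossible, so $T>0$ and $\mu\le\omega$. Since $J(\gamma)\le C\omega T$, (4.9) now yields $|\mu|\le C\omega$. Also, by (4.7),
$$V_k(\xi',\lambda')\ge V_k(\xi,\lambda)+g-3\kappa. \tag{4.10}$$

We claim that, for $1\le j\le k$,
$$E_j(\gamma')\le\max\{E_j(\bar\gamma)+C\rho/r,\ C(\omega+\sqrt\varepsilon\,\sigma_j)\}.$$
For $s\ge|\bar\gamma|$, the inequalities (4.3) follow from Proposition 4.2(ii), (4.6) and Remark 4.4(i), except when $|\tilde\gamma|>r/2$. In that case use Remark 4.4(ii). For $s<|\bar\gamma|$, the first inequality follows by adding the estimates on the two pieces, and the second is only weakened by prolonging $\bar\gamma$. This proves the claim.

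Thus (4.8) holds with $l=k$ if first $\kappa$ and then $\rho$ are small. By (c), $(\gamma',\xi',\lambda')\in\mathcal D_k$. Now (4.10) gives $g\le4\kappa$ and $V_k(\xi',\lambda')\ge S_k-4\kappa$. It follows that $|\xi'-\xi|$, $|\lambda'-\lambda|$ and $|\mu|$ are at most $C\kappa^{1/4}$.

Take this triple as $(\gamma_{k+1},\xi_{k+1},\lambda_{k+1})$. For small $\kappa$, the last three conditions in (4.5) hold. For $j\le k$, choose $\sigma_{j,k+1}$ strictly between $\max\{\sigma_j,E_j(\gamma')\}$ and $\sigma_{j,k}$. Put $\sigma_{k+1,k+1}=2\sigma_{k+1}$. By the barrier property and (4.1), $E_{k+1}(\gamma_{k+1})<2\sigma_{k+1}$ if $r_{k+1}$ is small. This completes (4.5).

*Step 4. The limit.* The arcs $\gamma_k$ extend to an arc $\gamma_\infty$ of duration $T_\infty=\lim T_k\le\rho_0$. Let $z_0=(x_0,y_0)$ be its end. By (4.6), the sequence $\xi_k$ is Cauchy. Since $S_k$ decreases to a finite limit $S_\infty$, the sequence $\lambda_k$ converges too.

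From now on, $(\xi,\lambda)$ denotes the limit pair. It satisfies $V_\infty(\xi,\lambda)=S_\infty$ and is almost maximal for $k=\infty$. With $\zeta=-\nabla H_\infty(\xi)$, we have $\mu=0$. Remark 4.4(ii) gives
$$E_j(\gamma_\infty)\le\sigma_{j,l+1}<\sigma_{j,l}\qquad(1\le j\le l). \tag{4.11}$$
By (4.6) and Remark 4.4(i),
$$E(\gamma_\infty;\xi,\zeta,T_\infty-d,d)\to0\quad\text{as }d\to0^+. \tag{4.12}$$
In particular, $\zeta$ is the left derivative of $\gamma_\infty$ at $T_\infty$, so $|\zeta|\le2$. The second component of $\zeta$ differs from $(b-b^*)/5$ by at most $2pR\le1$. Hence $\nu=\xi+2\zeta=(\nu_x,\nu_y)$ satisfies $|\nu_y-b^*|\le19$.

*Step 5. Reaching nearby values.* Take $l$ large and put $\alpha=\sigma_l^3$. Choose $0<d\le T_\infty-T_l$ so that the error in (4.12) is at most $\alpha^8$. Let $x\ne x_0$ be sufficiently close to $x_0$, depending on $l$ and $d$, and put
$$\rho=|x-x_0|/\alpha,\qquad h=(x-x_0)/\rho,\qquad s_0=T_\infty-\rho .$$
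Thus $|h|=\alpha$. Let $\chi(v)=(|v|^2+\alpha^4)^{1/2}$ and $\kappa=(2+1/p)\alpha^2$. Define
$$\ell(u,v)=\sqrt\alpha\,\big(\chi(u-h)+|u|^2+|v|^2\big)+\alpha\chi(v),$$
$$\ell_0(t)=\begin{cases}-\kappa-\sqrt\alpha,&0\le t<\alpha^2\rho,\\-\kappa,&\alpha^2\rho\le t<\rho,\\ \sqrt\alpha,&t\ge\rho.\end{cases}$$
These functions are admissible in Proposition 4.2 with $\beta=C\sqrt\alpha$, and $\sup_v(\ell(h,v)-|v|^2)\le\alpha^2$. Consider $I$ on arcs from $z=\gamma_\infty(s_0)$, with $r=d$. By the choice of $d$, these arcs satisfy
$$J(\gamma)\ge-\alpha^8(\rho+|\gamma|). \tag{4.13}$$

*We claim that some arc with $|\gamma|\ge\rho$ has $I(\gamma)\le0$.* Suppose not. Following $\gamma_\infty$ from $z$ for time $\alpha^2\rho$, we have $\int|f|\le\alpha^4\rho$, and hence
$$I\le(-1+C\alpha)\,\alpha^{5/2}\rho .$$
On the other hand, by (4.13), arcs of duration at most $\alpha^2\rho/2$ have $I\ge(-\frac12-C\alpha)\alpha^{5/2}\rho$. So Proposition 4.2 applies with $Q=[0,\alpha^2\rho/2]\cup[\rho,d]$. It provides an arc $\gamma$ with $\alpha^2\rho/2<T<\rho$. Since $\ell_0(T)\le-\kappa$, (4.7) gives
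$$V_\infty(\xi',\lambda')\ge S_\infty+g+\alpha^2. \tag{4.14}$$

Put $\gamma'=\gamma_\infty^{s_0}*\gamma$ and $T'=s_0+T$. We check the inequalities (4.3) defining $E_j(\gamma')$ for $j\le l$.

If $T'-s>d/2$ or $|\tilde\gamma|>d/2$, Remark 4.4(ii) gives the inequality concerned with $\sigma=E_j(\gamma_\infty)+C\rho/d$. By (4.11), this number is less than $\sigma_{j,l}$ for small $\rho$.

In the remaining cases we first work with $(\xi,\zeta)$. For $s\ge s_0$, use Proposition 4.2(ii). For $s<s_0$, use also the choice of $d$ and the estimate $T_\infty-s\le2(T'-s)/\alpha^2$. This gives (4.3) with $\sigma=C\omega+2\alpha^6$. Passing to $(\xi_j,\zeta_j)$ by (4.6), we obtain (4.3) with
$$\sigma=C\big(g^{1/4}+\sigma_l^{3/2}+\sqrt\varepsilon\,\sigma_j\big)<Cg^{1/4}+\sigma_j/2 .$$

Thus (4.8) holds, and $(\gamma',\xi',\lambda')\in\mathcal D_l$. Consequently
$$V_\infty(\xi',\lambda')\le S_l\le S_\infty+2\varepsilon_{l+1}<S_\infty+\alpha^2 .$$
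This contradicts (4.14) and proves the claim.

*Step 6. Conclusion.* Let $\gamma$ be an arc given by the claim, with duration $t\ge\rho$ and end $z'=(x',y')$. Since $I(\gamma)\le0$,
$$J(\gamma)+\int_0^t\ell(f)+\sqrt\alpha\,(t-\rho)\le C\alpha^2\rho .$$
As $\ell\ge0$, this and (4.13) imply
$$t-\rho\le C\alpha^{3/2}\rho,\qquad\int_0^t\ell(f)\le C\alpha^2\rho,\qquad|J(\gamma)|\le C\alpha^2\rho .$$
Moreover $|z_0-z-\rho\zeta|\le\alpha^4\rho$, so $z'-z_0$ differs from $\int_0^tf$ by at most $C\alpha^{3/2}\rho$. Write $f=(f_x,f_y)$. The definition of $\ell$ gives
$$\int_0^t\big(|f_x-h|+|f|^2\big)\le C\alpha^{3/2}\rho,\qquad\int_0^t|f_y|\le C\alpha\rho .$$
Since $|J(\gamma)-\langle\nu,\int f\rangle|\le2\int|f|^2$ and $\alpha\rho=|x-x_0|$, we conclude that
$$|x'-x|+|\langle\nu,z'-z_0\rangle|\le C\sqrt\alpha\,|x-x_0|,\qquad|y'-y_0|\le C|x-x_0| .$$

Choose $y\in F(x)$ with $|y-y'|\le|x-x'|$. Put $\varphi=\nu_y/|\nu_y|$ and $x^*=-\nu_x/|\nu_y|$. The constant $C$ does not depend on $l$, and $\alpha\to0$ as $l\to\infty$. Hence, as $x\to x_0$, there are $y\in F(x)$ with
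$$|y-y_0|\le C|x-x_0|,\qquad\langle\varphi,y-y_0\rangle=\langle x^*,x-x_0\rangle+o(|x-x_0|).$$
Let $v$ be the component of $y-y_0$ orthogonal to $\varphi$, divided by a coordinate of $x-x_0$ of largest modulus. Then $|v|\le C\sqrt n$. Thus $A$, with $c=C\sqrt n$, is an approximation at $(x_0,y_0)$. □

The next example shows why differentiability of the support function does not give the conclusion of Theorem 4.5.

**Example 4.6.** Let $n=1$, $m=2$, $\varphi=(0,1)$ and
$$F(x)=\big\{\big(s,\,-s^2-\max\{|x|-|s|^{3/2},0\}\big):\ |s|\le1\big\}.$$
Then $F\in\mathcal L$. For $|x|\le1$, the maximum of $\langle\varphi,\cdot\rangle$ on $F(x)$ lies in $[-|x|^{4/3},0]$. It is therefore differentiable at $x_0=0$, where it is attained only at $y_0=0$. However, points $y\in F(x)$ with $|y|=O(|x|)$ satisfy $\langle\varphi,y\rangle=-|x|+o(|x|)$. So there is no bounded approximation at $(x_0,y_0)$ on which $\varphi\circ P$ is constant.

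**Corollary 4.7.** *Let $n,m\ge2$. For a generic $F\in\mathcal L$, the least Hausdorff dimension of a compact approximation, taken over all points of $\mathrm{gr}F$, is $m-1$. It is attained on a dense subset of $\mathrm{gr}F$ by approximations with $0<\mathcal H^{m-1}(A)<\infty$.*

*Proof.* Combine Theorems 3.2 and 4.5. □

**Remark 4.8.** Theorem 4.5 gives a dense set of points of the graph. We do not claim that such points lie over almost every $x_0$, or that $\varphi$ can be prescribed exactly.
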